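# Sharp asymptotics for Pareto filtering of equidistant grids in multiobjective bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A multiobjective bilevel problem can be solved by discretizing its induced set evenly, keeping the non-dominated points and refining around them. We analyze this procedure for lattice grids of mesh $h$ in a $d$-dimensional parameterization of the induced set, with $k+1\le d$ upper level objectives. No convexity is assumed, but the efficient points must be interior and nondegenerate, and the span of the gradients must turn along the efficient set. For almost every lattice the number of non-dominated points is then asymptotic to $C\,h^{-2dk/(d+k)}$, although the efficient set has dimension $k$. For $k+1=d$ a curvature condition gives this law for every lattice. Under a rank condition and quadratic growth we also find the exact exponent of the error in the decision space. For strongly convex objectives, and locally for curved nonconvex problems with $k+1=d$, local refinement of a fine initial grid reproduces the non-dominated points of the full grid exactly. For two objectives on both levels and one upper level variable, accuracy $\alpha$ therefore costs at least of order $\alpha^{-8/3}$ lower level problems under these assumptions. In the strongly convex case an additional gradient test reduces this to $O(\alpha^{-1})$.

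**Keywords** Multicriteria optimization · Bilevel optimization · Pareto filter · Discretization error · Random lattices

**Mathematics Subject Classification** 90C29 · 90C31 · 11P21 · 37A17

## 1 Introduction

Many methods for nonconvex multiobjective problems replace the feasible set by evenly spread points, discard the dominated ones, and add new points near those that remain. Examples are subdivision techniques [8,11] and direct multisearch [7]. Eichfelder [9] based her method for nonlinear multiobjective bilevel problems on this principle. There each point costs the global solution of a lower level problem, and the aim is an equidistant approximation in the decision space.

The convergence theorem in [9] is qualitative and concerns the first discretization only. It leaves open how many points pass the filter, how far they are from the efficient set, and whether the local refinement loses anything. These three questions determine the cost and the accuracy of the method.

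Let the induced set have dimension $d$ and the efficient set dimension $k<d$. For mesh $h$ one might expect about $h^{-k}$ non-dominated points, all within $O(h)$ of the efficient set. However, a point at distance $t$ from the efficient set is dominated only by the points of a thin region. This region has length $t$ in $d-k$ directions and length $t^2$ in the other $k$ directions. Its volume reaches that of a grid cell only at the distance

$$\rho:=h^{d/(d+k)}\gg h. \tag{1.1}$$

Whether the region contains a grid point is a Diophantine question. We answer it near interior, nondegenerate efficient points, with the following results.

1. If the span of the gradients turns along the efficient set, then for almost every lattice the number of non-dominated points is asymptotic to $C\rho^{-2k}$, with an integral formula for $C$. Most of these points lie at distance of order $\rho$ from the efficient set. For $k=d-1$ a curvature condition gives the same for every lattice (Theorem 4.3).
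2. Under a rank condition and quadratic growth, the largest distance is of order $h^{1/2}$ for every lattice if $d\le 2k$. It is $h^{d/(d+2k)+o(1)}$ for almost every lattice if $d>2k$ (Theorem 4.4).
3. On average over rigid motions, no evenly spread point set has fewer than $c\rho^{-2k}$ non-dominated points (Theorem 4.5).
4. Refinement within a fixed, large number of mesh widths, started from a fine grid, returns exactly the non-dominated points of the full grid. We prove this for strongly convex objectives, and locally without convexity in the curved case $k=d-1$ (Theorem 5.1).

The number of non-dominated points has been studied for random samples [4,5] and for integer programs with perturbed linear objectives [6]. We know of no earlier asymptotic formula or sharp error exponent for a grid. The closest geometric results are the bounds of Andrews [1] and of Bárány and Larman [3] on the vertices of lattice polytopes. As in [3], we control large empty regions by the flatness theorem. The rescaling of a fixed lattice to a random one is taken from the work of Marklof and Strömbergsson [16] on the Lorentz gas. The description of efficient points as singularities goes back to Smale [19] and is used numerically by Lovison [15].

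Sections 2 and 3 introduce the notation and the cited facts on lattices. Section 4 proves the results on the filter, and Sect. 5 applies them to the refinement method. Examples follow in Sect. 6.

## 2 Basic notations in multiobjective optimization

Let $D\subset\mathbb R^d$ be compact and equal to the closure of its interior. Let $\Phi:D\to\mathbb R^m$ be continuous, with $2\le m\le d$, and put $k:=m-1$. The image space is ordered by a closed pointed convex cone $K$ with nonempty interior. A point $y$ *dominates* $z$ if $\Phi(y)\le_K\Phi(z)$ and $\Phi(y)\ne\Phi(z)$. In a finite set, every dominated point is dominated by a non-dominated one. We write $P$ for the compact set of weakly $K$-minimal points of $\Phi$ on $D$.

Fix $r\in\operatorname{int}K$ and put

$$B:=\{\lambda\in K^*\mid\lambda^\top r=1\},\qquad \xi(u):=\max_{\lambda\in B}\lambda^\top u .$$

This is the functional of the Pascoletti–Serafini scalarization [17]. It is sublinear and satisfies $\xi(u+tr)=\xi(u)+t$. Moreover, $\xi(u)\le0$ means $u\in-K$, and $\xi(u)<0$ means $u\in-\operatorname{int}K$. We set

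$$\operatorname{gap}(z):=-\min_{y\in D}\xi(\Phi(y)-\Phi(z)).$$

Every minimizer $y$ belongs to $P$.

**Definition 2.1** A point $p\in P\cap\operatorname{int}D$ is a *fold point* if $\Phi$ is $C^3$ near $p$, $\operatorname{rank}\Phi'(p)=k$, and the Hessian $H_p$ of $\lambda(p)^\top\Phi$ at $p$ is positive definite on $T_p:=\ker\Phi'(p)$. Here $\lambda(p)\in B$ is the unique multiplier with $\lambda(p)^\top\Phi'(p)=0$.

A fold point is *strict* if $\lambda(p)\in\operatorname{int}K^*$ and $\Phi(y)\le_K\Phi(p)$ holds only for $y=p$. The set of strict fold points is denoted by $P^\circ$.

Let $p_0$ be a fold point, and consider the equations $\Phi'(p)^\top\lambda=0$, $\lambda^\top r=1$. Their derivative at $(p_0,\lambda(p_0))$ is bijective on $T_{p_0}\times\mathbb R^m$, because $H_{p_0}$ is definite on $T_{p_0}$. Hence the critical points of $\Phi$ near $p_0$ form a $k$-dimensional $C^2$ manifold $\Sigma$. It is transversal to $T_{p_0}$ and contains $P$ locally. The objects $\lambda(p)$, $H_p$ and $T_p$ extend to $C^1$ functions on $\Sigma$.

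A *patch* $\Sigma_0$ is a sufficiently small compact connected neighborhood of $p_0$ in $\Sigma$. Points near $p_0$ have unique $C^1$ coordinates

$$z=p+u,\qquad p\in\Sigma_0,\quad u\in T_p\text{ small}, \tag{2.1}$$

and $|u|$ is comparable to $\operatorname{dist}(z,\Sigma)$. We write $\sigma$ for the $k$-dimensional volume on $\Sigma$, and $J(p)>0$ for the Jacobian of (2.1) at $u=0$.

Let $N_p:=T_p^\perp$ be the span of the gradients, and let $\Pi_p$ be the orthogonal projection onto $T_p$. When $p$ is clear, we write $v_T:=\Pi_pv$ and $v_N:=v-v_T$. Note that $\Phi'(p)$ maps $N_p$ bijectively onto $\lambda(p)^\perp$. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 2.2** *Every $p_0\in P^\circ$ has a neighborhood $U$ with the following property. If $p\in\Sigma\cap U$, $z\in U$, $z+v\in D$ and $\Phi(z+v)\le_K\Phi(z)$, then*

$$|v|\le C|z-p|,\qquad |v_N|\le C|z-p|\,|v|.$$

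*In particular, $P^\circ$ is open in $\Sigma$.*

*Proof* By strictness and compactness, $v$ is arbitrarily small if $U$ is small. Since $\lambda(p_0)^\perp\cap(-K)=\{0\}$, we have $\xi(\Phi'(p)v)\ge c|v_N|$ for $p$ near $p_0$. Taylor's formula and $\xi(\Phi(z+v)-\Phi(z))\le0$ give

$$|v_N|\le C(|z-p|+|v|)\,|v|.$$

Thus $v$ makes a small angle with $T_p$. For $\psi:=\lambda(p)^\top\Phi$ it follows that

$$0\ge\psi(z+v)-\psi(z)\ge\nabla\psi(z)^\top v+c|v|^2. \tag{2.2}$$

Since $|\nabla\psi(z)|\le C|z-p|$, both estimates follow. The choice $z=p$ gives the last statement. □

**Definition 2.3** A fold point is *twisted* if, for some patch $\Sigma_0$ around it and some $\kappa>0$,

$$(\sigma\otimes\sigma)\{(p,\tilde p)\in\Sigma_0^2\mid\|\Pi_p-\Pi_{\tilde p}\|\le\varepsilon\}=O(\varepsilon^\kappa).$$

This holds with $\kappa=1$ if $p\mapsto\Pi_p$ has nonzero derivative at the point. By the standard sublevel set estimate for analytic functions, it also holds if $\Phi$ is analytic and $\Pi_p$ is not locally constant.

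For $m=d$ the space $T_p$ is spanned by a unit vector $\tau(p)$, and $\tau$ is locally a $C^2$ map from $\Sigma$ to the sphere. We call $\tau$ *regular* at $p$ if its derivative there has rank $d-1$.

We speak of the *strongly convex case* if $D$ is convex, $P\subset\operatorname{int}D$, and every $\lambda^\top\Phi$ with $\lambda\in B$ is $\omega$-strongly convex with $L$-Lipschitz gradient. Then $P$ consists of the unique minimizers of these functions and is a Lipschitz image of $B$. A fold point can fail to be strict only if its multiplier lies in the relative boundary of $B$. Hence $\sigma$-almost all fold points are strict. Strong convexity of $\xi(\Phi(\cdot)-\Phi(z))$ also gives the quadratic growth condition

$$\operatorname{gap}(z)\ge c\operatorname{dist}(z,P)^2\qquad(z\in D). \tag{2.3}$$

## 3 Basic notations for bilevel problems and grids

We consider the optimistic bilevel problem of [9]. It asks for the $K$-minimal points of $F:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R^{m}$ on the induced set

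$$\Omega=\{(x,y)\mid y\in\tilde G,\ x\text{ is Pareto minimal for }f(\cdot,y)\text{ on }G(y)\},$$

where $f$ has $m_1$ components. Points of $\Omega$ are computed from the scalar problems

$$\min_x\{f_{m_1}(x,y)\mid f_i(x,y)\le a_i\ (i<m_1),\ x\in G(y)\}. \tag{3.1}$$

Their parameter $\theta=(a,y)$ has dimension $d=m_1-1+n_2$.

We assume that $(x,y)\mapsto(f_1(x,y),\dots,f_{m_1-1}(x,y),y)$ is a bi-Lipschitz map from $\Omega$ onto a set $D$ as in Sect. 2. Its inverse is $\theta\mapsto(x(\theta),y)$, where $x(\theta)$ solves (3.1). The bilevel problem then becomes the minimization of

$$\Phi(\theta):=F(x(\theta),y)$$

on $D$. Each evaluation of $\Phi$ costs one problem (3.1), and distances in $D$ and in $\Omega$ are comparable. The algorithm of [9] treats the case $d=m=2$.

For $C^4$ data, $\Phi$ is $C^3$ near every interior parameter at which (3.1) satisfies linear independence, strict complementarity and the second order sufficient condition. These conditions can fail robustly at some parameters [12], so we state the counting theorem in a local form.

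Conversely, every $\Phi$ on a box arises in this way. Take $F=\Phi$ and $f(x,y)=(x_1,\dots,x_{m_1-1},-\sum_ix_i)$.

Let $\mathcal X$ be the space of lattices of covolume one in $\mathbb R^d$, with its $\mathrm{SL}_d(\mathbb R)$-invariant probability measure $\mu$. A statement holds for $\mu$-almost every lattice if and only if it holds for Lebesgue-almost every choice of $d$ step vectors, scaled to covolume one. Passing to the dual lattice $\Lambda^*$ preserves $\mu$. For $\Lambda\in\mathcal X$ and arbitrary shifts $b=b(h)$ we put

$$G_h:=(b+h\Lambda)\cap D,\qquad S_h:=\{z\in G_h\mid\text{no point of }G_h\text{ dominates }z\}.$$

If $z\notin P$, then all points of some open ball in $D$ dominate all points near $z$. Hence $S_h$ lies in any given neighborhood of $P$ for small $h$. Unless stated otherwise, constants may depend on $\Lambda$. They never depend on $h$ or $b$.

We use four known results.

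**(F1)** For Borel sets $E\subset\mathbb R^d\setminus\{0\}$ we have $\mu\{\Lambda\cap E\neq\emptyset\}\le\operatorname{vol}E$ by Siegel's formula [18], and $\mu\{\Lambda\cap E=\emptyset\}\le C_d/\operatorname{vol}E$ by [2, Theorem 2.2].

**(F2)** (Flatness theorem, see [13].) If a convex body contains no point of $b+h\Lambda$, then there is $w\in\Lambda^*\setminus\{0\}$ such that $v\mapsto w^\top v$ varies by at most $C_dh$ on the body.

**(F3)** (Decay of correlations [14, Sect. 3].) There are $\eta>0$ and $\ell\in\mathbb N$ such that

$$\Big|\int f(g\Lambda)f(\Lambda)\,d\mu-\mu(f)^2\Big|\le C_d\|g\|^{-\eta}\|f\|_\ell^2$$

for all $g\in\mathrm{SL}_d(\mathbb R)$ and smooth $f$ on $\mathcal X$. Here $\|f\|_\ell$ is the $L^2$ Sobolev norm formed with Lie derivatives of order at most $\ell$.

**(F4)** (Spherical averages [16, Sect. 5].) Put $a_t(\tau):=e^{-(d-1)t}\tau\tau^\top+e^t(I-\tau\tau^\top)$ for unit vectors $\tau$. For every $\Lambda\in\mathcal X$, every finite absolutely continuous measure $\pi$ on the sphere and every bounded continuous $f$,

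$$\int f(\tau,a_t(\tau)\Lambda)\,d\pi\to\iint f\,d\pi\,d\mu\qquad(t\to\infty).$$

The formulation in [16] contains an additional rotation depending on $\tau$, which can be absorbed into $f$.

## 4 Theoretical results

We first show that a non-dominated grid point far from the efficient set forces a short dual vector close to the span of the gradients.

**Lemma 4.1** *Let $\Sigma_0$ be a patch, $p\in\Sigma_0$, $z\in S_h$, and let $t>0$ be small. Assume that one of the following holds:*

*(i) $\xi(\Phi(p)-\Phi(z))\le-t^2$;*

*(ii) $z=p+u$ with a small $u\in T_p$ and $|u|\ge t$.*

*Then some $w\in\Lambda^*\setminus\{0\}$ satisfies*

$$|\Pi_pw|\le Ch/t,\qquad |w|\le Ch/t^2, \tag{4.1}$$

*where $C$ does not depend on $\Lambda$.*

*Proof* We first find a point $y$ with $|y-p|\le Ct^2$ and $\xi(\Phi(y)-\Phi(z))\le-ct^2$. In case (i) take $y=p$.

In case (ii) we may assume $|u|=t$. The vector $\frac12\Phi''(p)[u,u]-\frac12(u^\top H_pu)\,r$ is orthogonal to $\lambda(p)$. It therefore equals $\Phi'(p)n$ for some $n\in N_p$ with $|n|\le Ct^2$. For $y=p+n$ we obtain

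$$\Phi(y)-\Phi(z)=-\tfrac12(u^\top H_pu)\,r+O(t^3),$$

as required.

Now let $Z:=\{v\mid|v_T|\le\delta t,\ |v_N|\le\delta t^2\}$. For $v\in Z$ we have $|\Phi(y+v)-\Phi(y)|\le C\delta t^2$. For a small fixed $\delta$, all points of $y+Z$ thus lie in $D$ and dominate $z$. So $y+Z$ contains no grid point. By (F2) there is $w\in\Lambda^*\setminus\{0\}$ with $t|w_T|+t^2|w_N|\le Ch$. □

With $\rho$ from (1.1), the matrix

$$g_h(p):=\frac h\rho\,\Pi_p+\frac h{\rho^2}\,(I-\Pi_p)$$

has determinant one. We also put

$$E_j(h):=\Big\{p\in\Sigma_0\;\Big|\;\exists\,w\in\Lambda^*\setminus\{0\}:\ |w_T|\le2^{-j}\frac h\rho,\ \ |w_N|\le4^{-j}\frac h{\rho^2}\Big\}.$$

The next lemma says that $g_h(p)\Lambda$ behaves like a random lattice when $p$ runs through a patch.

**Lemma 4.2** *Let $p_0$ be a fold point. For a small patch $\Sigma_0$ around $p_0$, consider the statements*

$$\lim_{h\to0}\int_{\Sigma_0}f(p,g_h(p)\Lambda)\,d\sigma=\iint f\,d\sigma\,d\mu\quad\text{for all }f\in C_c(\Sigma_0\times\mathcal X), \tag{4.2}$$

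$$\lim_{j_1\to\infty}\limsup_{h\to0}\sum_{j\ge j_1}2^{j(d-k)}\sigma(E_j(h))=0. \tag{4.3}$$

*(a) If $p_0$ is twisted, both hold for $\mu$-almost every $\Lambda$.*

*(b) Let $m=d$. If $\tau$ is regular at $p_0$, or if $d=2$ and $\tau''(p_0)\ne0$, both hold for every $\Lambda$.*

*Proof* (a) Let $\psi$ be continuous on $\Sigma_0$, and let $f$ be smooth on $\mathcal X$ with $\|f\|_\ell<\infty$. Put

$$\Delta_h(\Lambda):=\int_{\Sigma_0}\psi(p)\big(f(g_h(p)\Lambda)-\mu(f)\big)\,d\sigma .$$

Multiplying $g_h(p)g_h(\tilde p)^{-1}$ by $I-\Pi_p$ on the left and by $\Pi_{\tilde p}$ on the right gives

$$\|g_h(p)g_h(\tilde p)^{-1}\|\ge\rho^{-1}\|(I-\Pi_p)\Pi_{\tilde p}\|=\rho^{-1}\|\Pi_p-\Pi_{\tilde p}\|.$$

We expand $\Delta_h^2$ as a double integral and use the invariance of $\mu$ and (F3). The pairs with $\|\Pi_p-\Pi_{\tilde p}\|\le\rho^{1/2}$ are handled by Definition 2.3. For some $\eta_1>0$ this yields

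$$\int\Delta_h^2\,d\mu\le C\|f\|_\ell^2\,(\rho^{\kappa/2}+\rho^{\eta/2})\le C\|f\|_\ell^2\,h^{2\eta_1}. \tag{4.4}$$

Let $h_n:=n^{-A}$ with $A$ large. By (4.4), $\Delta_{h_n}\to0$ almost everywhere. For $h\in[h_{n+1},h_n]$ the matrices $g_h(p)g_{h_n}(p)^{-1}$ tend to $I$ uniformly as $n\to\infty$. Hence $\Delta_h\to0$ almost everywhere if $f$ has compact support. Countably many such products $\psi f$ span a dense subspace of $C_0(\Sigma_0\times\mathcal X)$. This proves (4.2).

For (4.3), let $Y_j$ be the set of lattices whose dual has a nonzero vector of length at most $2^{-j}$. By (F1), $\mu(Y_j)\le C2^{-jd}$. Convolve the indicator of $Y_{j-3}$ with a fixed smooth probability density supported in $\{g\mid\|g\|,\|g^{-1}\|\le2\}$. The resulting function $f_j\ge0$ equals one on $Y_{j-2}$ and satisfies $\mu(f_j)\le C2^{-jd}$ and $\|f_j\|_\ell\le C$.

Let $\Delta_{h,j}$ be formed with $f_j$ and $\psi=1$. By (4.4) and the trivial bound,

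$$\int\sum_{j\ge0}2^{j(d-k)}|\Delta_{h,j}|\,d\mu\le C\sum_{j\ge0}2^{j(d-k)}\min\{h^{\eta_1},2^{-jd}\}\le Ch^{\eta_1k/d}.$$

For large $A$, the sum under the integral therefore tends to zero almost everywhere along $h_n$.

If $p\in E_j(h)$, then $g_h(p)\Lambda\in Y_{j-1}$. For $h\in[h_{n+1},h_n]$ and large $n$ this implies $g_{h_n}(p)\Lambda\in Y_{j-2}$. Thus $\sigma(E_j(h))\le C2^{-jd}+|\Delta_{h_n,j}|$, and (4.3) follows because $k\ge1$.

(b) Here $g_h(p)=a_t(\tau(p))$ with $e^t=h/\rho^2\to\infty$. After removing at most one point, the patch consists of at most two pieces on which $\tau$ is a diffeomorphism onto its image. So (4.2) follows from (F4).

For (4.3), put $\delta:=2^{-j}h/\rho$ and $Q:=4^{-j}h/\rho^2$. For small $h$ and all $j\ge0$, the number $\delta$ is less than half the length of a shortest nonzero vector of $\Lambda^*$. Then $p\in E_j(h)$ implies $|w^\top\tau(p)|\le\delta$ for some $w\in\Lambda^*$ with $0<|w|\le2Q$. The unit vectors with this property have spherical measure at most

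$$\sum_{0<|w|\le2Q}\frac{C\delta}{|w|}\le C\delta Q^{d-1}=C\,2^{-j(2d-1)}.$$

If $\tau$ is regular, $\sigma(E_j(h))$ obeys the same bound. Otherwise $d=2$ and $|\tau'(p)|\ge c|p-p_0|$. Then $\sigma(E)^2\le C\int_E|\tau'|\,d\sigma$ for every Borel set $E\subset\Sigma_0$, so $\sigma(E_j(h))\le C2^{-3j/2}$. As $d-k=1$, both bounds give (4.3). □

We can now describe the limiting density of the non-dominated points. For $p\in P^\circ$ and $u\in T_p$ put

$$q_{p,u}(v):=\Phi'(p)v+\Phi''(p)[u,v_T]+\tfrac12\Phi''(p)[v_T,v_T],$$

$$\mathcal L(p,u):=\{v\ne0\mid q_{p,u}(v)\in-K\},$$

$$\vartheta(p):=J(p)\int_{T_p}\mu\{\Lambda'\mid\Lambda'\cap\mathcal L(p,u)=\emptyset\}\,du .$$

Applying first $\lambda(p)^\top$ and then $\xi$ to $q_{p,u}(v)$ shows that $|v_T|\le C|u|$ and $|v_N|\le C|u|^2$ on $\mathcal L(p,u)$. By (F1) the integrand tends to one as $u\to0$. Hence $\vartheta(p)>0$.

**Theorem 4.3** *Let $\varphi:D\to[0,\infty)$ be continuous. Assume that all points of $P\cap\operatorname{supp}\varphi$ are fold points and that $\sigma$-almost all of them are strict. Then*

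$$\lim_{h\to0}h^{2dk/(d+k)}\sum_{z\in S_h}\varphi(z)=\int_{P^\circ}\varphi\,\vartheta\,d\sigma<\infty \tag{4.5}$$

*holds, for all choices of the shifts,*

*(a) for $\mu$-almost every $\Lambda$, if all these points are twisted;*

*(b) for every $\Lambda$, if $m=d$ and all these points satisfy the condition of Lemma 4.2(b).*

*In both cases, for every $\varepsilon>0$ there is $\delta>0$ such that, for small $h$, the points with $\operatorname{dist}(z,P)\notin[\delta\rho,\rho/\delta]$ contribute at most $\varepsilon$ to the normalized sum in (4.5).*

For $\varphi=1$ the theorem gives $\#S_h\sim Ch^{-2dk/(d+k)}$, with $C>0$ if $P^\circ\neq\emptyset$.

*Proof* Since $S_h$ approaches $P$, a partition of unity reduces the claim to functions $\varphi$ supported in a thin tube (2.1) over the interior of one patch. We may assume (4.2) and (4.3) for this patch. Write the grid points in the tube as $z=p+\rho u$ with $u\in T_p$. The normalizing factor in (4.5) is $\rho^{2k}=h^d\rho^{k-d}$.

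*Step 1: the distribution of all grid points.* Fix $R>0$ and define

$$\nu_h:=\rho^{2k}\sum_{z\in G_h,\ |u|\le R}\varphi(z)\,\delta_{(p,\,u,\,g_h(p)\Lambda)} .$$

When $z$ moves within a grid cell, $p$ changes by $O(h)$ and $u$ by $O(h/\rho)$. The lattice $g_h(p)\Lambda$ is multiplied by a matrix $I+O(h/\rho)$, because

$$\|g_h(\tilde p)g_h(p)^{-1}-I\|\le C|\tilde p-p|/\rho .$$

Since $h/\rho\to0$, the integral of a compactly supported continuous function against $\nu_h$ differs by $o(1)$ from the corresponding integral over $z$. The change of variables (2.1) and (4.2) show that $\nu_h$ converges vaguely to

$$d\nu=\varphi(p)J(p)\,d\sigma(p)\,du\,d\mu(\Lambda')\qquad(|u|\le R).$$

The total masses converge as well, so the convergence is weak.

*Step 2: the non-dominated points with $|u|\le R$.* The other points of $b+h\Lambda$ are $z+\rho v_T+\rho^2v_N$ with $v\in g_h(p)\Lambda\setminus\{0\}$. For bounded $v$, Taylor's formula gives

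$$\Phi(z+\rho v_T+\rho^2v_N)-\Phi(z)=\rho^2q_{p,u}(v)+O(\rho^3). \tag{4.6}$$

Consider atoms of $\nu_h$ that converge to a triple $(p,u,\Lambda')$ as $h\to0$. There are three cases.

- If $p\notin P$, the corresponding grid points are eventually dominated.
- If $p\in P^\circ$ and $q_{p,u}(v)\in-\operatorname{int}K$ for some $v\in\Lambda'$, they are eventually dominated by (4.6).
- If $p\in P^\circ$ and $\Lambda'\cap\mathcal L(p,u)=\emptyset$, they are eventually non-dominated. Otherwise the vectors $v$ of the dominating points would be bounded by Lemma 2.2. A subsequence would converge to a nonzero vector of $\Lambda'$, and this vector would lie in $\mathcal L(p,u)$ by (4.6).

These cases cover $\nu$-almost all triples. Indeed, the non-strict points are negligible by assumption. Also, $q_{p,u}$ is a submersion wherever $v_T\ne-u$. Hence $q_{p,u}^{-1}(-\partial K)$ is a null set, and by (F1) it contains no nonzero vector of almost every lattice.

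By the extended continuous mapping theorem, the part of $\nu_h$ that comes from $S_h$ converges weakly to the restriction of $\nu$ to the third case. Its mass tends to

$$I(R):=\int_{P^\circ}\varphi(p)J(p)\int_{|u|\le R}\mu\{\Lambda'\cap\mathcal L(p,u)=\emptyset\}\,du\,d\sigma .$$

*Step 3: the remaining points.* Let $z\in S_h\cap\operatorname{supp}\varphi$ with $2^j\le|u|<2^{j+1}$. Lemma 4.1 gives a vector $w$ satisfying (4.1) with $t=2^j\rho$. Since $h\le t$, the estimate (4.1) persists with a larger constant when $p$ is moved by $O(h)$.

Every point $\tilde p+\rho\tilde u$ of the grid cell at $z$ therefore satisfies $\tilde p\in E_{j-j_0}(h)$ and $|\tilde u|\le2^{j+2}$, for a fixed $j_0$. The cells are disjoint and have volume $h^d$. So the number of such $z$, multiplied by $\rho^{2k}$, is at most

$$C\,2^{j(d-k)}\sigma(E_{j-j_0}(h)).$$

By (4.3), the upper limit of the contribution of $|u|>R$ tends to zero as $R\to\infty$. Hence $I(R)$ has a finite limit, and (4.5) holds.

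Finally, $I(R)\to0$ as $R\to0$, and the limit measure of the non-dominated points is carried by the open set $\{p\in P^\circ\}$. There $\operatorname{dist}(z,P)$ is comparable to $\rho|u|$. This proves the last statement. □

The worst points of $S_h$ can be much farther away than the typical ones. Put

$$\delta_h:=\max_{z\in S_h}\operatorname{dist}(z,P).$$

We say that the *rank condition* holds at $p_0\in P^\circ$ if the map

$$\Gamma:\{(p,n)\mid p\in\Sigma,\ n\in N_p\}\to\mathbb R^d,\qquad\Gamma(p,n)=n,$$

has the largest possible rank $\min\{d,2k\}$ at some point $(p_0,n_0)$. For $m=d$ this just means that $\tau$ has nonzero derivative at $p_0$.

**Theorem 4.4** *The following bounds hold for all sufficiently small $h$.*

*(a) Let the rank condition hold at some $p_0\in P^\circ$. If $d\le2k$, then $\delta_h\ge ch^{1/2}$ for every $\Lambda$. If $d>2k$, then $\delta_h\ge h^{d/(d+2k)+\varepsilon}$ for almost every $\Lambda$ and every $\varepsilon>0$. Points of $S_h$ at these distances from $P$ exist in any prescribed neighborhood of $p_0$.*

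*(b) Let all points of $P$ be fold points, and let (2.3) hold. Then $\delta_h\le Ch^{1/2}$ for every $\Lambda$. If $d>2k$, then $\delta_h\le h^{d/(d+2k)-\varepsilon}$ for almost every $\Lambda$ and every $\varepsilon>0$.*

*Proof* (a) Fix a small patch $\Sigma_0\subset P^\circ$ around $p_0$. We first prove a converse of Lemma 4.1.

*Claim.* There are $A\ge1$ and $c_1>0$ with the following property. If $w\in\Lambda^*\setminus\{0\}$, $p\in\Sigma_0$ and $t\ge h$ satisfy

$$|\Pi_pw|=A|w|t,\qquad |w|t^2\le c_1h, \tag{4.7}$$

then $S_h$ contains a point within $Ct$ of $p$ whose distance from $P$ is at least $ct-Ch$.

To prove the claim, note that $t^2\le Ch$, and put $s:=A|w|$. Choose $\beta$ with $\Phi'(p)^\top\beta=-w_N/s$ and $|\beta|\le C/A$. Let $\psi:=(\lambda(p)+\beta)^\top\Phi$. For large $A$ we have $\lambda(p)+\beta\in K^*$, and $\tilde H:=\nabla^2\psi(p)$ is uniformly positive definite on $T_p$.

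Choose $u\in T_p$ with $\Pi_p\tilde Hu=-w_T/s$. Then $|u|$ is comparable to $t$. Take $z\in G_h$ with $|z-p-u|\le Ch$. We have

$$\nabla\psi(z)=-w/s+(\tilde Hu)_N+O(h).$$

Suppose that $z+v\in G_h$ dominates $z$. Lemma 2.2 gives $|v|\le Ct$ and $|v_N|\le Ct|v|$. Hence $|w^\top v|\le C|w|t^2<h$ if $c_1$ is small. But $w^\top v\in h\mathbb Z$, so $w^\top v=0$. It follows that

$$0\ge\psi(z+v)-\psi(z)\ge-C(t^2+h)|v|+c|v|^2,$$

and therefore $|v|\le Ch$. Thus $S_h$ has a point within $Ch$ of $p+u$. Since $P\subset\Sigma$ locally, the claim follows.

It remains to find $w$. The rank of $\Gamma$ at $(p_0,n_0)$ exceeds $k$. Differentiating $\Pi_pn=0$ shows that $p\mapsto\Pi_pn_0$ has nonzero derivative at $p_0$. So $\Pi_{p_1}n_0\ne0$ for some $p_1\in\Sigma_0$. By the intermediate value theorem, the equation in (4.7) has a solution $p\in\Sigma_0$ whenever $t$ is small, the direction of $w$ is close to that of $n_0$, and

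$$\min_{\tilde p\in\Sigma_0}|\Pi_{\tilde p}w|\le|w|t. \tag{4.8}$$

If $d\le2k$, then $\bigcup_{p\in\Sigma_0}N_p$ contains an open cone around $n_0$. Fix a nonzero $w\in\Lambda^*$ in a narrow such cone. The left side of (4.8) vanishes, and the claim applies with $t=(c_1h/|w|)^{1/2}$.

If $d>2k$, then $\Gamma$ maps a small neighborhood of $(p_0,n_0)$ onto a $2k$-dimensional manifold $Z$. For small $\varepsilon>0$ put

$$t:=h^{d/(d+2k)+\varepsilon},\qquad Q:=h^{1+\varepsilon}t^{-2},\qquad E:=Q\cdot\{n\mid\operatorname{dist}(n,Z)\le t|n_0|/2\}.$$

For small $h$, every $w\in E$ satisfies (4.8) and $|w|t^2\le c_1h$. Moreover,

$$\operatorname{vol}E\ge cQ^dt^{d-2k}=ch^{-2k\varepsilon}.$$

By (F1) and the Borel–Cantelli lemma, for almost every $\Lambda$ the dual lattice meets $E$ for all small $h=2^{-i}$. The same $w$ and $t$ serve for all meshes in $[h,2h]$. Since $\varepsilon$ is arbitrary, (a) follows.

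(b) Cover $P$ by finitely many patches. If $z\in S_h$ and $\operatorname{gap}(z)\ge t^2$ with $t$ small, Lemma 4.1(i) gives $p\in P$ and $w\in\Lambda^*\setminus\{0\}$ with (4.1). As $|w|\ge c$, this forces $t^2\le Ch$. With (2.3) we get $\delta_h\le Ch^{1/2}$.

Let $d>2k$. Cover $P$ by $O(t^{-k})$ balls of radius $t$ centered in $P$. Replacing $p$ by the center of its ball changes only the constant in (4.1). So the vectors that satisfy (4.1) for some $p\in P$ form a set of volume at most

$$Ct^{-k}(h/t)^{d-k}(h/t^2)^k=Ch^dt^{-d-2k}.$$

For $t=h^{d/(d+2k)-\varepsilon}$ this is summable over $h=2^{-i}$. By (F1), almost every dual lattice eventually has no nonzero vector in these sets. Then $\operatorname{gap}<t^2$ on $S_{h'}$ for all $h'\in[h/2,h]$, and (2.3) completes the proof. □

The step sizes in [9] vary from point to point, so the discretization used there is not exactly a lattice. The excess of non-dominated points does not depend on the lattice structure.

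**Theorem 4.5** *Let $P^\circ\ne\emptyset$ and $C_0>0$. Let $X_h\subset\mathbb R^d$ be any set whose points have mutual distances at least $h$ and which meets every ball of radius $C_0h$. Let $O$ be a uniformly distributed rotation, and let $b$ be independent of $O$ and uniform in the ball of radius $1+\max_D|z|$ around the origin. For small $h$, the expected number of non-dominated points of $O(X_h-b)\cap D$ is at least $c\,h^{-2dk/(d+k)}$.*

*Proof* At least $ch^{-d}$ points $x\in X_h$ lie in the unit ball. For each of them put $z:=O(x-b)$. On $\{z\in D\}$, the law of $(z,O)$ is a fixed multiple of the product of Lebesgue measure and Haar measure.

Let $t:=c_2\rho$, and let $z$ lie within $t$ of a point $p$ of a small patch in $P^\circ$. By Lemma 2.2, another point $z+O(x'-x)$ can dominate $z$ only if $|x'-x|\le Ct$ and the direction of $O(x'-x)$ is within $Ct$ of $T_p$. There are at most $C(t/h)^d$ such points $x'$, and for each the second event has probability at most $Ct^k$.

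So $z$ is dominated with conditional probability at most $Cc_2^{d+k}$, which is at most $\frac12$ for small $c_2$. The admissible $z$ fill a volume of at least $ct^{d-k}$. Summing over $x$ gives the bound. □

## 5 Numerical methods

We now consider the refinement method of [9, Algorithm 2] with spatially constant step vectors that are halved in each iteration. The shift $b$ is fixed and $h_i:=2^{-i}h_0$, so the grids are nested. Let $\varrho$ be the covering radius of $\Lambda$.

**Algorithm 1 (Filter and refine)**

*Step 1:* Choose $h_0>0$ and $R>0$. Set $A^0:=G_{h_0}$ and $i:=0$.

*Step 2:* Evaluate $\Phi$ on $A^i$ by solving (3.1). Let $M^i$ be the set of non-dominated points of $A^i$.

*Step 3:* Set $A^{i+1}:=\{z\in G_{h_{i+1}}\mid\operatorname{dist}(z,M^i)\le Rh_i\}$. Increase $i$ by one and go to Step 2.

Dominance acts over distances much larger than $h_i$, whereas Step 3 looks only a bounded number of mesh widths away. The next theorem shows that this is enough. It rests on a proximity property between consecutive grids, a device familiar from scaling algorithms in scalar optimization [10].

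**Theorem 5.1** *Let $\Lambda$ be any lattice.*

*(a) In the strongly convex case, let $R\ge\varrho(1+4L/\omega)$ and let $h_0$ be small. Then $M^i=S_{h_i}$ for all $i$.*

*(b) Let $m=d$, and let $P_1\subset P^\circ$ be a compact set on which $\tau$ is regular. If $R$ is large and then $h_0$ is small, there is a neighborhood $V$ of $P_1$ with $M^i\cap V=S_{h_i}\cap V$ for all $i$.*

*Proof* In both cases we establish

$$\operatorname{dist}(z,S_h)\le Rh\qquad\text{for }z\in S_{h/2}. \tag{5.1}$$

(a) Choose $z'\in G_h$ with $|z-z'|\le\varrho h$, and suppose that $z'+v\in G_h$ dominates $z'$. For small $h$ the point $z$ is close to $P$. Since $\Phi(y)\le_K\Phi(p)$ implies $y=p$ for $p\in P$, compactness shows that $v$ is small. Hence $z+v/2\in G_{h/2}$.

For every $\psi=\lambda^\top\Phi$ with $\lambda\in B$ we have

$$\psi(z+\tfrac v2)-\psi(z)\le\psi(z'+\tfrac v2)-\psi(z')+\tfrac12L\varrho h|v|\le-\tfrac\omega8|v|^2+\tfrac12L\varrho h|v|.$$

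Since $z$ is not dominated, $|v|\le4L\varrho h/\omega$. This proves (5.1).

If $M^i=S_{h_i}$, then (5.1) gives $S_{h_{i+1}}\subset A^{i+1}\subset G_{h_{i+1}}$. Hence $M^{i+1}=S_{h_{i+1}}$, and (a) follows by induction.

(b) We prove (5.1) for $z$ near a point $p_0\in P_1$. Differentiating $\Phi'(p)\tau(p)=0$ along $\Sigma$ gives $\Phi''[\tau,\dot p]=-\Phi'\dot\tau$. Since $\tau$ is regular, these vectors fill $\lambda(p_0)^\perp$. Also $\lambda^\top\Phi''[\tau,\tau]>0$. Hence there is $e\in\mathbb R^d$ with

$$\Phi''(p_0)[\tau(p_0),e]=r .$$

Write $z=p-t\tau(p)$ with $t\ge0$, changing the signs of $\tau$ and $e$ if necessary. Fix a large $A$ and a much larger $A'$. Choose $z'\in G_h$ within $\varrho h$ of $z+Ahe$. If $z'\in S_h$, we are done. So suppose that $z'+v\in S_h$ dominates $z'$. If $t\le A'h$, Lemma 2.2 gives $|v|\le Ch$, and (5.1) holds for large $R$.

Let $t>A'h$. By Lemma 2.2, $v/|v|$ is close to $\pm\tau(p_0)$. For $\psi=\lambda(p)^\top\Phi$, inequality (2.2) gives $\nabla\psi(z')^\top v\le0$, while

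$$t^{-1}\nabla\psi(z')=-H_p\tau(p)+O(t+A/A').$$

So $v/|v|$ is close to $+\tau(p_0)$. The mixed difference

$$\Phi(z'+v)-\Phi(z')-\Phi(z+v)+\Phi(z)$$

is an average of $\Phi''[z'-z,v]$ over points near $p_0$. After division by $Ah|v|$ it is close to $r$, so it lies in $\operatorname{int}K$. Therefore $z+v\in G_{h/2}$ dominates $z$, a contradiction.

By compactness, (5.1) holds on the $2\delta$-neighborhood of $P_1$ for some $\delta>0$. Let $2Rh_0<\delta$. Induction using (5.1) shows that $M^i$ contains every point of $S_{h_i}$ within $\delta+2Rh_i$ of $P_1$.

By Lemma 2.2 we can choose $V$ so that its points, and all points dominating them, lie within $\delta$ of $P_1$. Then $S_{h_i}\cap V\subset M^i$. Every other grid point of $V$ is dominated by a point of $M^i$. This proves (b). □

Let $W(\alpha)$ be the number of problems (3.1) solved until the Hausdorff distance between $M^i$ and $P$ is at most $\alpha$. We set $W(\alpha)=\infty$ if this never happens.

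**Corollary 5.2** *Choose $R$ and $h_0$ as in Theorem 5.1, and let $\alpha\to0$.*

*(a) In the strongly convex case, let all points of $P$ be twisted fold points, and let the rank condition hold at some point of $P^\circ$. Then, for almost every $\Lambda$,*

$$W(\alpha)=\alpha^{-2k\,(d+\min\{d,2k\})/(d+k)+o(1)}.$$

*(b) Let $d=m=2$, and let $\tau$ be regular at some strict fold point. Then $W(\alpha)\ge c\,\alpha^{-8/3}$ for every $\Lambda$, without convexity. This order is exact in the strongly convex case if all points of $P$ are fold points at which $\tau$ is regular.*

*Proof* Consider first the strongly convex case. Let $p\in P$ minimize $\psi=\lambda^\top\Phi$, and take $z\in G_h$ within $\varrho h$ of $p$. Some $y\in S_h$ satisfies $\psi(y)\le\psi(z)\le\psi(p)+\frac L2\varrho^2h^2$. Hence

$$\operatorname{dist}(p,S_h)\le\varrho_1h,\qquad\varrho_1:=\varrho\sqrt{L/\omega}. \tag{5.2}$$

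The Hausdorff distance in iteration $i$ thus lies between $\delta_{h_i}$ and $\max\{\delta_{h_i},\varrho_1h_i\}$. The number of evaluations lies between $\#M^i$ and $\#A^0+C\sum_{j<i}\#M^j$. Theorems 4.3, 4.4 and 5.1(a) now give (a) and the last statement of (b).

For the lower bound in (b), apply Theorem 5.1(b) to the given point. Theorem 4.3(b), with $\varphi$ supported near this point, gives $\#M^i\ge ch_i^{-4/3}$ for large $i$. Theorem 4.4(a) gives a point of $M^i$ at distance at least $ch_i^{1/2}$ from $P$. Finally, $i$ must tend to infinity as $\alpha\to0$, because $P$ is infinite. □

The losses can be reduced by changing either the filter or the grid. The first change below uses a first order test, as do the methods in [8,15]. The derivative it needs is supplied by the sensitivity matrices that are computed in [9].

**Proposition 5.3** *(a) In the setting of Theorem 5.1(a), keep in Step 2 only those non-dominated points that satisfy $\min_{\lambda\in B}|\Phi'(z)^\top\lambda|\le L\varrho_1h_i$. Then $W(\alpha)=O(\alpha^{-k})$. If $P^\circ\neq\emptyset$, every set within Hausdorff distance $\alpha$ of $P$ has at least $c\alpha^{-k}$ points.*

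*(b) Let the assumptions of Theorem 4.4(b) hold. Let $X$ be the union of the $\binom dk$ coordinate grids with step $\rho^2$ in $k$ coordinates and step $\rho$ in the others. Then $X\cap D$ has $O(h^{-d})$ points, and its non-dominated points lie within $C\rho$ of $P$.*

*Proof* (a) For $p\in P$, (5.2) gives points $y_i\in S_{h_i}$ within $\varrho_1h_i$ of $p$. They pass the test and satisfy $|y_{i+1}-y_i|\le Rh_i$. By induction they are all kept.

Conversely, by strong convexity every point that passes the test is within $L\varrho_1h_i/\omega$ of $P$. Since $P$ is a Lipschitz image of $B$, there are $O(h_i^{-k})$ such grid points. The lower bound holds because $P^\circ$ is a $k$-dimensional manifold.

(b) Let $p\in P$. Choosing a maximal minor of a basis, we can write $T_p$ as a graph over $d-k$ coordinates with coefficients bounded by one. Move from $p$ within $p+T_p$ until these coordinates are multiples of $\rho$. Then round the other coordinates to multiples of $\rho^2$.

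This gives $y\in X$ with $|y-p|\le C\rho$ and $|(y-p)_N|\le C\rho^2$, so $|\Phi(y)-\Phi(p)|\le C\rho^2$. Every non-dominated $z\in X\cap D$ therefore has $\operatorname{gap}(z)\le C\rho^2$, and (2.3) applies. □

## 6 Examples

In all examples $K=\mathbb R^m_+$. By Sect. 3, each of them is the reduced form of a bilevel problem.

### 6.1 A bicriteria problem in the plane

Let $D=[-1,2]^2$ and

$$\Phi_1(\theta)=\theta_1^2+\theta_2^2,\qquad\Phi_2(\theta)=(\theta_1-1)^2+2(\theta_2-1)^2 .$$

The set $P$ is the arc $(s,2s/(1+s))$, $0\le s\le1$, and all its points are fold points. The line $N_p$ is spanned by $(1+s,2)$, so $\tau$ is regular everywhere. For every lattice we obtain

$$\#S_h\sim Ch^{-4/3},\qquad \delta_h\asymp h^{1/2},\qquad W(\alpha)\asymp\alpha^{-8/3}.$$

With the same order of points, the two anisotropic grids of Proposition 5.3(b) have error $O(h^{2/3})$.

The choice $\Lambda=\mathbb Z^2$, $b=0$ and $h=1/n$ gives a statement about integer programs. The problem

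$$\min_{z\in\mathbb Z^2\cap[-n,2n]^2}\big(z_1^2+z_2^2,\ (z_1-n)^2+2(z_2-n)^2\big)$$

has asymptotically $Cn^{4/3}$ efficient solutions, although its continuous efficient curve has length $O(n)$.

### 6.2 Problems of arbitrary dimension

Let $a_1,\dots,a_m$ be affinely independent vectors with sum zero, and let $N$ be their span. Let $E$ be a symmetric matrix that maps $N$ into $N^\perp$ with rank $\min\{k,d-k\}$. Put $A_1=I+\varepsilon E$, $A_2=I-\varepsilon E$ and $A_i=I$ otherwise. On a large box consider

$$\Phi_i(\theta)=\tfrac12\theta^\top A_i\theta+a_i^\top\theta .$$

For small $\varepsilon>0$ the problem is strongly convex and the gradients are affinely independent. So all points of $P$ are fold points.

At $p=0$ we have $H_p=I$, and $\Sigma$ is tangent to $N$. Differentiating $p\mapsto\nabla\Phi_1(p)\in N_p$ shows that $\Gamma$ has rank $k+\min\{k,d-k\}$ at $(0,a_1)$. Since $\Phi$ is analytic and $P$ is connected, all points of $P$ are twisted. The assumptions of Corollary 5.2(a) can thus be met for all $2\le m\le d$.

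### 6.3 The role of the assumptions

For $\Phi=(|\theta|^2,|\theta-e_1|^2)$ in the plane, $\tau$ is constant. The non-dominated points of $h\mathbb Z^2$ lie on the first axis, and there are only $O(h^{-1})$ of them. So Theorem 4.3(b) needs a condition on $\tau$.

Next, add $\theta_3^2+\dots+\theta_d^2$ to both objectives of Sect. 6.1, with $d\ge3$. All fold points remain twisted. The non-dominated points of $h\mathbb Z^d$ lie in the first coordinate plane, so their number has order $h^{-4/3}$ rather than $h^{-2d/(d+1)}$. Hence "almost every" cannot be replaced by "every" in Theorem 4.3(a).

## 7 Conclusion and outlook

Near interior fold points with turning gradients, we have determined the size and the accuracy of the output of a Pareto filter on a lattice grid. In the cases covered by Theorem 5.1 the local refinement loses nothing. Its high cost comes from filtering an equidistant grid by dominance alone.

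Our results do not cover efficient points on the boundary of the induced set, where active constraints change the shape of the dominating region. They also do not cover kinks of the lower level solution map or singularities worse than folds. For $m<d$, two further problems remain open: to find conditions under which (4.5) holds for every lattice, and to decide whether the refinement is exact without convexity.
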